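\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Small symmetric noise splits $qk$ agents into $q$ equal clusters in asynchronous $k$-nearest-neighbors dynamics on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the effect of noise on the opinion dynamics in which a randomly chosen agent, out of $n$, moves to the average of the $k$ opinions closest to its own. Opinions are real numbers. Each update is perturbed by an independent, bounded, symmetric noise, whose density is bounded below near zero and whose amplitude may be arbitrarily small. We prove that if $n=qk$, then from every initial condition, with probability tending to one as time grows, the agents form exactly $q$ clusters of exactly $k$ members. On the diffusive scale, the clusters move as $q$ independent Brownian motions arranged in increasing order. For general $n$, we prove that all moments of the spread of the opinions stay bounded if and only if $n<2k$. If $n\ge 2k$, the agents almost surely split into $\lfloor n/k\rfloor$ distant clusters at arbitrarily large times. This is the opposite of the Hegselmann--Krause model, where small noise produces approximate consensus.
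\end{abstract}

\section{Introduction}

A basic question about any model of opinion dynamics is how many groups the population ends up in. In bounded confidence (BC) models, agents listen to everybody within a fixed distance. Rossi and Frasca~\cite{RF18} proposed instead to model limited attention: one agent at a time adopts the average of the $k$ closest opinions. They proved convergence to consensus when $n<2k$. For $n\ge2k$, they found equilibria with any number of clusters between $1$ and $\lfloor n/k\rfloor$ and, for suitable $n$ and $k$, non-clustered equilibria in which some agents remain suspended between clusters. Later work proved consensus for a variant with random subsampling~\cite{RF20}. For a continuous-time variant, it proved convergence for small groups or a single neighbor, and characterized the clusters that survive one small perturbation~\cite{CFR}. These results do not say which equilibria are selected when perturbations never cease.

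For BC models, this question has a well-known answer. Small persistent noise brings the Hegselmann--Krause dynamics to an approximate consensus from every initial condition, both on an interval~\cite{SCH} and on the line~\cite{SGCC}. The clusters perform random walks and merge when they meet; see also~\cite{GPY,WLEC}.

In this paper, we show that limited attention reverses this conclusion. We consider scalar opinions and bounded symmetric noise with a density bounded below near zero, and we let time grow with $n$ and $k$ fixed. We obtain three results, valid for every initial condition and every noise amplitude. (1) If $n<2k$, the spread of the opinions is eventually of the order of the noise, in every $L^p$ norm (Corollary~\ref{cor:small}). (2) If $n\ge2k$, the population almost surely splits, at arbitrarily large times $t$, into $\lfloor n/k\rfloor$ clusters at distances at least of order $\sqrt t$ (Theorem~\ref{th:all}). The condition $n<2k$ is therefore necessary and sufficient for consensus to withstand noise. (3) If $k$ divides $n$, then with probability tending to one the interaction graph consists of $n/k$ disjoint complete graphs on $k$ nodes, and the positions of these clusters have an explicit scaling limit (Theorem~\ref{th:main}). In this case, noise selects the most fragmented clustered equilibria among all equilibria.

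Our work differs from~\cite{RF18,CFR} in that it covers arbitrarily large ratios $n/k$ for every $k\ge2$. It neither uses nor proves convergence of the noiseless dynamics. It differs from~\cite{SCH,SGCC} because the selected state is not absorbing: clusters keep colliding and exchanging members. Since interactions are not reciprocal, collisions do not preserve the average opinion, and they could conceivably pull the population together. The core of the proof shows, by induction on $n$, that on large scales collisions push the extreme opinions outwards. As a result, three clusters escape from consensus more easily than two. We borrow the repeated update of the lowest agent from~\cite{RF18}, and the idea of steering through the noise from~\cite{SCH,SGCC}. Regeneration of Markov chains is classical~\cite{MT}, and our use of powers of the diameter is modeled on the study of reflected Brownian motion in a wedge~\cite{VW}.

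\section{The dynamical model}

Let $2\le k\le n$ and $V=\{1,\dots,n\}$. Given $\xx\in\R^n$, let $N_i$ consist of the $k$ agents $j\in V$ with smallest $|x_j-x_i|$, ties being resolved in favor of lower indices. At each step, an agent $i$ is drawn uniformly from $V$ and only its opinion changes, to
\begin{equation}\label{eq:model}
x_i^+=\frac1k\sum_{j\in N_i}x_j+\xi .
\end{equation}
All selections and noises are independent. Throughout the paper, \emph{the noises have a common even density, which vanishes outside $[-\sigma,\sigma]$ and is bounded below by a positive constant on some interval $[-\sigma_0,\sigma_0]$.} Uniform noise is an example. The dynamics commutes with translations and, in law, with the reflection $\xx\mapsto-\xx$. By a dilation, we take $\sigma=1$ in all lemmas and proofs.

We denote the sorted opinions by $x_{(1)}\le\dots\le x_{(n)}$ and set
\[
a=x_{(1)},\quad b=x_{(n)},\quad D=b-a,\quad w^-=x_{(k)}-a,\quad w^+=b-x_{(n-k+1)},
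\]
and $w=w^-+w^+$. We call $a,b$ the \emph{edges} and $[a,b]$ the \emph{hull}. An update enlarges the hull by at most $1$ and moves each edge by at most $w+1$. We write $w^\pm(G)$ for the same quantities computed within a set $G$ of agents.

If $n\ge2k$, we divide the sorted agents into $q=\lfloor n/k\rfloor$ consecutive \emph{blocks}, all of size $k$ except possibly the highest. A configuration is \emph{$L$-split} if the smallest gap $g$ between consecutive blocks is at least $L$ and every block has diameter at most $\sqrt{\sigma g}$. It is \emph{split} if it is $L$-split for some $L>0$.

Corollary~\ref{cor:small} and Theorems~\ref{th:all} and~\ref{th:main} refer to the discrete time of~\eqref{eq:model}. Elsewhere we use continuous time: every agent updates at the rings of its own Poisson clock of rate one. The $t$-th update then occurs at time $(1+o(1))t/n$, almost surely. Stopping times may depend on extra randomness that is independent of the future clocks and noises.

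The \emph{free evolution} of a set $G$ with $|G|\ge k$ is the system obtained by deleting the other agents. Disjoint sets have independent free evolutions. We say that $G$ is \emph{closed} if $N_i\subseteq G$ for all $i\in G$; while closed, $G$ follows its free evolution. A set of consecutive agents is closed if the gap below it exceeds $w^-(G)$ and the gap above it exceeds $w^+(G)$. Indeed, each member then has $k$ members strictly closer than any given outsider.

Positive constants $C,c$ may change from line to line. They depend on $n$, $k$, the noise law and previously fixed constants, but not on the initial configuration or on the large scale under consideration, denoted by $L$ or $s$. At scale $L$ we put $\ell=L^{1/10}$, and we write \emph{w.o.p.} (with overwhelming probability) for probability $1-O(L^{-p})$ for every $p$. Numbers of rings have Poisson tails, so the exceptional events contribute negligibly to the expectations below.

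\section{Clusters}

In this section we show that each edge always carries a cluster, describe the motion of small groups, and explain how to follow a cluster within the population. Statements about $a$ and $w^-$ have mirror images about $b$ and $w^+$.

\subsection{The extreme clusters}

\begin{lemma}\label{lem:edge}
During the first $J$ updates, $w^-+|a-a(0)|\le C(w^-(0)+J)$. Moreover, for every $p\ge1$ and $t\ge0$,
\[
\Big\|\sup_{t\le u\le t+1}w^-(u)\Big\|_p\le C_p\big(1+e^{-c_pt}w^-(0)\big).
\]
\end{lemma}
\begin{proof}
For $z\le a$ define
\[
\rho_z=\min_{k\le j\le n}2^{-j}(x_{(j)}-z),
\]
and let $j$ be the largest minimizer. If $j<n$, then $x_{(j+1)}-z>2(x_{(j)}-z)$, so the $j$ lowest agents are closed. Hence an update without noise increases neither $x_{(j)}$ nor $\rho_z$, and an update with noise increases $\rho_z$ by at most $1$. Taking $z=a(0)-J$ gives $x_{(k)}-z\le2^n(w^-(0)+2J)$ during the first $J$ updates. This proves the first claim.

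Let $\rho=\rho_a$, so that $2^{-n}w^-\le\rho\le w^-$. Without noise $a$ cannot decrease, so $\rho$ too increases by at most $1$ per update. When a lowest agent updates, it lands in $[a+w^-/k-1,\,x_{(k)}+1]$. The sum of the $k$ lowest opinions then grows by at least $w^-/k-1$, while $x_{(k)}$ grows by at most $1$. Along $J$ consecutive such updates,
\[
\sum_{j<J}(w^-_j/k-1)\le k(w^-_0+J).
\]
With $J=2^{n+1}k^2$, some $w_j^-$ is therefore at most $C$ plus half the initial value of $\rho$.

Let $K_j$ be the number of rings in $(j,j+1]$. Let $B_j$ indicate that $K_j\ge J$ and that each of the first $J$ rings belongs to the currently lowest agent (of lowest index). Then
\begin{equation}\label{eq:rho}
\rho(j+1)\le2^{-B_j}\rho(j)+K_j+C,
\end{equation}
where $B_j$ is independent of the past and has a fixed positive mean. Taking $L^p$ norms and iterating gives the second claim.
\end{proof}

By a union bound, if $w(0)=O(L)$ then w.o.p.
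\begin{equation}\label{eq:tight}
w^\pm\le C(w^\pm(0)+\ell)\ \text{ on }[0,\ell],\qquad w\le\ell\ \text{ on }[\ell,L^3].
\end{equation}
The next lemma shows that noise can rearrange a population of bounded diameter.

\begin{lemma}\label{lem:access}
Let $D(0)\le A$ and $I=[b(0)-\sigma_0,b(0)]$. The law of $\xx(1)$ dominates $p$ times the uniform law on $I^n$, where $p=p(A)>0$. Moreover, given $B>0$ and group sizes that are at least $k$ and sum to $n$, with probability at least $p(A,B)>0$ the configuration $\xx(1)$ consists of consecutive groups of these sizes, with diameters at most $1$ and gaps in $[B,B+2]$.
\end{lemma}
\begin{proof}
We prescribe a bounded number of updates, each with probability bounded below. Update a lowest agent. If the average of its neighbors is below $I$, require $\xi\in[\sigma_0/2,\sigma_0]$; otherwise require it to land in $I$. After $n\lceil 2A/\sigma_0+1\rceil$ such updates, all agents are in $I$. Each agent in turn can then be placed anywhere in $I$, with density bounded below. This proves the first claim.

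For the second, place all agents in an interval of length $\sigma_0/4$. A group of at least $k$ agents in such an interval can be moved, one agent at a time, into any translate of it by at most $\sigma_0/4$. Indeed, both the neighbors of the updating agent and its possible targets are within $\sigma_0/2$ of it. Repeating this move separates the groups as required.
\end{proof}

\subsection{Small groups}

If $n<2k$, then $x_{(n-k+1)}\le x_{(k)}$, as observed in~\cite{RF18}, and so $D\le w$. Inequality~\eqref{eq:rho} also holds in discrete time, with batches of $J$ updates in place of unit intervals. We obtain the following result.

\begin{coro}\label{cor:small}
If $n<2k$, then $\limsup_{t\to\infty}\|D(t)\|_p\le C_p\,\sigma$ for every $p\ge1$ and every initial configuration.
\end{coro}

Such a group moves as a single Brownian particle.

\begin{lemma}\label{lem:small}
Let $n<2k$. There is an odd function $h$, with $h(\xx+u\1)=h(\xx)+u$, such that $h(\xx(t))$ is a martingale and
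\begin{equation}\label{eq:h}
|h-a|\le C\big(w^-+\log(2+D)\big).
\end{equation}
Uniformly over initial configurations with $D(0)=O(L)$, the process $(a(\ell+L^2t)-a(\ell))/L$ converges in law to a Brownian motion with variance $v_n>0$ per unit time. Moreover, $v_k=2\Var(\xi)/(k+1)$.
\end{lemma}
\begin{proof}
We use Harris' theorem~\cite{MT,HM}: if a Markov kernel $P$ satisfies $PW\le\gamma W+C$ with $W\ge1$ and $\gamma<1$, and is uniformly minorized on each sublevel set of $W$, then it has a unique invariant law $\pi$, and $|P^jf-\pi f|\le Ce^{-cj}W$ whenever $|f|\le W$. By~\eqref{eq:rho}, its mirror image and Lemma~\ref{lem:access}, this applies to the unit-time chain modulo translations, with $W$ comparable to $1+D^p$ for any $p\ge1$. By uniqueness, $\pi$ is invariant under reflection.

Let $m=(a+b)/2$ and $f_t(\xx)=\E_\xx[m(t)-m(0)]$. This function is odd, so $\pi f_t=0$. Therefore
\[
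h(\xx)=\lim_{j\to\infty}\E_\xx m(j)=m+\sum_{j\ge0}P^jf_1
\]
exists and satisfies $|h-m|\le C(1+D)$ and $\E_\xx h(\xx(t))=h(\xx)+\pi f_t=h(\xx)$. Using this identity with $t=C\log(2+D)$, together with Lemma~\ref{lem:edge}, gives~\eqref{eq:h}.

At time $\lfloor\ell\rfloor$, the law modulo translations is within $o(1)$ of $\pi$ in total variation. The convergence follows from~\eqref{eq:tight} and the invariance principle for martingales with stationary, ergodic, square-integrable increments~\cite[Section~18]{Bil}. If $v_n$ were zero, $h(\xx(1))$ would be almost surely constant for some initial configuration. Lemma~\ref{lem:access} excludes this.

If $n=k$, the average $\bar x$ is itself a martingale, with jumps $(\bar x-x_i+\xi)/k$. Let $u$ be the stationary mean of $\frac1k\sum_j(x_j-\bar x)^2$. An update changes $\sum_j(x_j-\bar x)^2$ by $\xi^2-(x_i-\bar x)^2-(\bar x-x_i+\xi)^2/k$. Stationarity thus gives $u=\frac{k-1}{k+1}\Var\xi$, and $v_k=(u+\Var\xi)/k$.
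\end{proof}

Brownian motion stays in a tube around a Lipschitz path with positive probability. Hence a free group of fewer than $2k$ agents can be \emph{steered}: if it starts within $r$ of $z(0)$, where $r$ is of order $L$ and the path $z$ has speed $O(1/L)$, then with probability at least $c$ it stays at distance less than $2r$ from $z(t)$ up to time $CL^2$.

\subsection{Tracking a cluster}

We have little control on the agents that lie between clusters. The following procedure only uses the fact that there are at most $n$ of them.

Fix $K\ge6$ (by default $K=6$) and a radius $r\ge1$. Put $r_m=K^mr$ and $R=r_{n+1}$. Let $z(t)$ be a continuous path, with at least $k$ agents within $r$ of $z(0)$. A \emph{stage} begins by taking the largest $m$ such that at least $m$ agents lie within $r_m$ of $z$. Then exactly $m$ agents do, and the others are farther than $r_{m+1}$. These $m$ agents form the tracked group $G$. The stage ends with an \emph{escape} when a member of $G$ reaches distance $r_{m+1}/3$ from $z$, or with an \emph{arrival} when an outsider comes within $r_{m+1}$ of $z$. An escape ends the tracking. An arrival starts a new stage, with a strictly larger group.

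Thus there are at most $n$ stages. In each of them $G$ is closed and within $R$ of $z$. If $z(0)=a(0)$, then $G$ consists of the lowest agents, because no update lands below $a-1$. \emph{Tracking an edge} means using the constant path at its current position.

We track up to three paths at once, at mutual distances greater than $2R$. The groups are then disjoint; in particular, with two or more paths each group has fewer than $n$ members. Without changing the law of the process, we may give $G$ fresh clocks and noises at the beginning of each stage and reveal its whole free evolution at that time. Conditioning on the stages in their order of appearance gives the following rule.
\begin{itemize}
\item[(T)] If each of these free evolutions has a prescribed property with probability at least $c$, given its starting configuration, then all of them do with probability at least $c^{3n}$.
\end{itemize}

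\section{Fragmentation}

In this section we prove three properties by induction on $n$. They hold for large $L$, uniformly over initial configurations with opinions in $[-L,L]$.
\begin{itemize}
\item[(U)] For every $\eps>0$ there is $\eta>0$ such that, with probability at least $1-\eps$, the hull stays in $[a(0)-\eps L,\,b(0)+\eps L]$ up to time $\eta L^2$.
\item[(S)] $\E a(\tau)\le a(0)+Cw^-(0)+o(L)$, uniformly over stopping times $\tau$ that exceed neither $L^2$ nor the first time an opinion leaves $[-L,L]$.
\item[(F)] If $n\ge2k$, then with probability at least $c$ the system becomes $L$-split before time $CL^2$ and before an opinion leaves $[-CL,CL]$.
\end{itemize}
For $n<2k$ they follow from Lemmas~\ref{lem:edge} and~\ref{lem:small}. From here to Lemma~\ref{lem:three}, \emph{we let $n\ge2k$ and assume them for all sizes from $k$ to $n-1$.} In proving (S), we may first wait a time $\ell$ and then assume $w(0)\le\ell$, by Lemma~\ref{lem:edge}.

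We define the \emph{travel} up to time $\tau$ as $\sup_{t\le\tau}(|a(t)-a(0)|+|b(t)-b(0)|)$, and use one auxiliary property.
\begin{itemize}
\item[(B)] If $D(0)\le L$, there is a stopping time $T_L$ with $D(T_L)\ge L$, $\E T_L\le CL^2$, and expected travel at most $CL$.
\end{itemize}

\subsection{Motion of the edges}

While the edges are far apart, each of them belongs to a smaller system.

\begin{lemma}\label{lem:local}
For every $\eps>0$, property (S) holds for the stopping times that also do not exceed the first time at which $D<\eps L$. Moreover, (B) implies (U).
\end{lemma}
\begin{proof}
Track both edges with $R=\eps L/4$, and restart both trackings after each escape. This is possible w.o.p.\ by~\eqref{eq:tight}. By (U) for smaller sizes, there is $\eta>0$ such that each round lasts at least $\eta L^2$ with conditional probability at least $1/2$. The expected number of stages before $\tau$ is thus bounded. In each stage of the lower group, (S) for that group bounds the mean increment of $a$ by $o(L)$. This proves the first claim.

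For the second, wait a time $\ell$. If then $D<\eps'L$, run until $T_{\eps'L}$. For $\eps'\le\eps$ small, the travel during this run is at most $\eps L/2$ with probability at least $1-\eps/3$. If time $L^2$ has not yet been reached, then w.o.p.\ $w\le\ell$, and we track both edges with $R=\eps'L/4$. For small $\eta$, (U) for smaller sizes bounds by $\eps/3$ the probability of an escape within time $\eta L^2$.
\end{proof}

Fix $\delta_0\in(0,1]$. From a configuration with $D=s$ large, an \emph{edge step} goes as follows. Wait a time $\ell=s^{1/10}$, and stop if then $D<s/2$ or $w>\ell$. Otherwise track both edges with $R=\delta_0s/20$. Stop at the first escape, or after a further time $s^2$, or as soon as a tracked group has at least $2k$ members. We call the last case a \emph{merger}. Primes denote values at the end of a step.

\begin{lemma}\label{lem:step}
In an edge step there are martingales $M^\pm$, started at zero and bounded by $Cs$, such that
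\[
\E\sup_t\big(|a-a(0)-M^-|+|b-b(0)-M^+|\big)\le C(w(0)+\ell).
\]
Moreover $\E w'\le C\ell$ and, for each $\theta\in(0,1)$ and large $s$,
\begin{equation}\label{eq:concave}
\E[(D')^\theta;\ \text{no merger}]\le(1-c)s^\theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $M^-$ and $M^+$ accumulate, stage by stage, the increments of $h$ for the lower and the upper group. The first two bounds follow from Lemma~\ref{lem:edge},~\eqref{eq:tight} and~\eqref{eq:h}, since there are at most $2n$ stages.

For~\eqref{eq:concave}, condition on time $\ell$ and let $d=D(\ell)$. W.o.p.\ $d\le s+C\ell$ and $w\le \ell$, and the case $d<s/2$ is immediate. Otherwise, the martingales give $\E D'\le d+C\ell$. In each stage, require that $a$ stay within $r/(8n)$ of the line of slope $-r/s^2$ through its starting point, and that $b$ move by at most $r/(8n)$. By Lemma~\ref{lem:small} and (T), this has probability at least $c$. On this event there is w.o.p.\ no escape, because a small group enlarges its hull by $O(\ell)$ before it contracts to diameter $\ell$. So, with probability at least $c$, there is a merger or $D'\ge d+r/2$. The quantity
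\[
d^\theta+\theta d^{\theta-1}(D'-d)-(D')^\theta 1_{\{\text{no merger}\}}
\]
is always nonnegative, and it is at least $cs^\theta$ in these two cases. Taking expectations gives~\eqref{eq:concave}.
\end{proof}

\subsection{Two clusters}

When $n<3k$ no merger can occur, and symmetry determines the sign of the effect of collisions.

\begin{lemma}\label{lem:two}
If $2k\le n<3k$, then (B), (U), (S) and (F) hold. Moreover, if $D(0)\le L$ and $w(0)=o(L)$, there is a martingale $M$, started at zero, with
\begin{equation}\label{eq:center}
\E M(T_L)^2\le CL^2,\qquad \E\sup_{t\le T_L}|a+b-a(0)-b(0)-M|=o(L).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Regeneration.} Take $\delta_0=1$, and $A\ge1$ so large that Lemma~\ref{lem:step} holds with $\theta=1/2$ for $s>A$. Cut the trajectory into steps: an edge step if $D>A$, and a \emph{short step} of unit duration otherwise. Let $D_j$ be the diameter at the beginning of step $j$, and let $T_L$ be the first such beginning with $D_j\ge L$.

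Lemma~\ref{lem:access} allows the standard splitting construction~\cite[Chapter~5]{MT}. After each short step we declare, using an extra coin, a \emph{regeneration} of conditional probability $p$. At a regeneration, the configuration modulo translations has a fixed reflection-invariant law with $D\le1$, independently of the history before that step. The construction can be made invariant under reflection. Regenerations cut the trajectory into an initial piece and \emph{excursions}. Modulo translations, the excursions form a stationary one-dependent sequence, and their lists of configurations at the beginnings of steps are i.i.d.

The expected number of short steps up to the first regeneration is $1/p$. Summing over all steps up to that time,~\eqref{eq:concave} gives
\begin{equation}\label{eq:sum}
\E\sum_j\big(1+\sqrt{D_j}\big)\le C\big(1+\sqrt{D(0)}\big).
\end{equation}
Concatenate the martingales of Lemma~\ref{lem:step}, keeping them constant in short steps, and write
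\[
a=a(0)+M^-+Y^-,\qquad b=b(0)+M^++Y^+.
\]
Let $Z$ be the sum of the oscillations of $Y^-$ and $Y^+$ over the steps up to the first regeneration. In Lemma~\ref{lem:step}, the term $w$ of each step is bounded in mean by the term $C\ell$ of the preceding one (by $C$ after a short step). Hence~\eqref{eq:sum} yields
\begin{equation}\label{eq:Z}
\E Z\le C\big(1+w(0)+\sqrt{D(0)}\big).
\end{equation}
Up to the first regeneration, $M^+-M^-\ge-D(0)-Z$. By Fatou's lemma, every stopping time $\tau$ not exceeding that regeneration satisfies
\begin{equation}\label{eq:fatou}
\E(M^+-M^-)(\tau)\le0,\qquad \E D(\tau)\le D(0)+\E Z .
\end{equation}

\emph{Height of an excursion.} Let $u\ge1$. In an excursion, let $D_*$ be the first $D_j$ that is at least $u$, with $D_*=0$ if there is none. By~\eqref{eq:fatou}, $\E D_*\le C$, so $\P(D_*>0)\le C/u$. By~\eqref{eq:sum}, the expected number of steps with $D_j\ge u$ is at most $Cu^{-1/2}\E\sqrt{D_*}\le C/u$. A dyadic summation gives, for one excursion,
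\begin{equation}\label{eq:squares}
\E\sum_{j:\,D_j<L}(1+D_j^2)\le CL .
\end{equation}

Conversely, we claim that for large $u$, with probability at least $c/u$, we have $u\le D_*\le2u$ and the corresponding configuration is split. By Lemma~\ref{lem:access}, with positive probability the first step of the excursion produces two blocks of diameter at most $1$, with gap in $[B,B+2]$. Here $B>A$ is a constant to be chosen. An edge step from a split configuration with $D=s$ w.o.p.\ keeps both blocks closed and ends in a split configuration with $D'\le2s$. Call any other outcome a failure; then $\E[D';\text{failure}]\le C$. Stop at the first end $\tau$ of a step with a failure, or $D\le A$, or $D\ge u$. Up to $\tau$ we have $|M^+-M^-|\le Cu+Z$, so optional stopping holds with equality. By~\eqref{eq:sum} and~\eqref{eq:Z},
\[
B-C(1+\sqrt B)\le\E D(\tau)\le A+C(1+\sqrt B)+2u\,\P(D(\tau)\ge u,\text{ no failure}).
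\]
Here $C$ does not depend on $B$, and a large $B$ proves the claim.

\emph{Proof of (B), (U), (S) and~\eqref{eq:center}.} By the claim, the number of excursions begun before $T_L$ is dominated by a geometric variable of mean $CL$. Apply Wald's identity to~\eqref{eq:squares}, and~\eqref{eq:sum} to the initial piece. The sum of $1+D_j^2$ over the steps before $T_L$ then has mean at most $CL^2$. Hence
\[
\E T_L+\E M^\pm(T_L)^2\le CL^2 .
\]
By reflection symmetry, the mean increments of $Y^-$ and $Y^+$ over an excursion are opposite, say $-\lambda$ and $\lambda$. The diameter has the same law at both ends of an excursion, so~\eqref{eq:fatou} gives $\lambda\ge0$.

Let $Q(t)$ count the regenerations. The oscillations of $Y^\pm$ over excursions are stationary, one-dependent and integrable. If $w(0)=o(L)$, the law of large numbers in $L^1$ gives
\[
\E\sup_{t\le T_L}|Y^\pm(t)\mp\lambda Q(t)|=o(L).
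\]
Indeed, the initial piece contributes $o(L)$ by~\eqref{eq:Z}. For fixed $\Lambda$, the first $\Lambda L$ excursions contribute $o(L)$, and the later ones at most $Ce^{-c\Lambda}L$. For arbitrary $w(0)\le2L$, the same expectation is $O(L)$. Since $\E Q(T_L)\le CL$, Doob's inequality proves (B), and Lemma~\ref{lem:local} gives (U). Taking $M=M^-+M^+$ gives~\eqref{eq:center}. Finally, up to $T_{3L}$ we have $a=a(0)+M^--\lambda Q+o(L)$ with $\lambda Q\ge0$, which gives (S).

\emph{Proof of (F).} By~\eqref{eq:Z} and~\eqref{eq:fatou}, for a large constant $\Lambda>4$ a regeneration precedes $T_{\Lambda L}$ with probability at least $1/2$. Consider the first excursion in which some $D_j\ge2L$. By the two height estimates with $u=2L$, with probability at least $(c/L)/(C/L)$ its first such configuration is split and has $D\le4L$. So an $L$-split configuration precedes $T_{\Lambda L}$ with probability at least $c$. By (B) and Markov's inequality, we can impose the bounds on time and position while losing at most half of this probability.
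\end{proof}

\subsection{Three clusters}

Let now $n\ge3k$. The presence of a third cluster is measured by
\[
\mu=\min_{k<j\le n-2k+1}\big(x_{(j+k-1)}-x_{(j)}\big).
\]
The next lemma shows that a third cluster persists until the whole population comes together.

\begin{lemma}\label{lem:persist}
There is $\delta_*>0$ with the following property. If $D(0)=s$ and $w(0)+\mu(0)\le\delta_*s$, then w.o.p.\ $w+\mu\le C\ell$ at all times in $[n\ell,s^3]$ before $D$ first falls below $\sqrt s$.
\end{lemma}
\begin{proof}
Suppose that at some stopping time $w+\mu\le u$, with $\ell\le u\le\min(s,\delta_*D)$. We claim that w.o.p.\ $w+\mu\le Cu$ during the next $n$ periods of length $\ell$, and $w+\mu\le2\ell$ at the end of one of them. The lemma follows by applying the claim first with $u=\delta_*s$ and then repeatedly with $u=2\ell$.

The claims about $w$ follow from~\eqref{eq:tight}. W.o.p.\ fewer than $r=2n^2u$ clocks ring during these periods, so no group tracked with radius at least $r$ escapes. By Lemma~\ref{lem:edge}, the $k$ lowest and the $k$ highest opinions stay within $C_1u$ of the initial edges. Let $z$ be the midpoint of a window attaining $\mu$, and let $R=6^{n+1}r$.

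If $z$ is farther than $R+C_1u$ from both edges, track $z$ with radius $r$. The group then has at least $k$ agents on each side. Otherwise, say $z-a\le R+C_1u$, and track the lower edge with radius $R+(C_1+1)u$. The group has at least $2k$ members and, if $\delta_*$ is small, at least $k$ agents above it. In both cases the $k$ highest members of the group $G$ form one of the windows in the definition of $\mu$. Thus $\mu\le w^+(G)\le Cu$. One of the $n$ periods contains no arrival. At its end $w^+(G)\le\ell$ w.o.p., by~\eqref{eq:tight} for the free evolutions started at the beginnings of the periods.
\end{proof}

With three clusters, two of them can collide while the third stays away. This reduces fragmentation to smaller systems.

\begin{lemma}\label{lem:split}
Suppose that the hull is $[0,s]$ and $w+\mu\le\sqrt s$. With probability at least $c$, the system becomes $s$-split before time $Cs^2$, before an opinion leaves $[-Cs,Cs]$, and before $D<cs$.
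\end{lemma}
\begin{proof}
We prove the statement both for $s$-split configurations and for their mirror images. We may therefore assume that a window attaining $\mu$ has midpoint $z\le s/2$. We describe three phases, each of conditional probability at least $c$. The small constant $\delta$ is chosen in the second phase.

\emph{Collision.} We reach a configuration with $x_{(2k)}-a\le\delta s$ and $D\ge s/4$. Take $R=\delta s/5$. If $z\le4R$, there is nothing to do. Otherwise track the upper edge, the point $z$, and a path moving linearly from $0$ to $z-3R$ in time $\eta s^2$. If the lowest group acquires $2k$ members, we are done. Until then it can be steered. For small $\eta$, (U) shows that each stage of the other two groups avoids escape with probability at least $1/2$. By (T), with probability at least $c$ there is no escape. At the end, the lowest $2k$ opinions then lie in $[z-4R,z+R]$.

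\emph{Detachment of $k$ agents.} Let $C_F\ge1$ be a constant valid in (F) for all smaller sizes. Track the upper edge with $R=s/20$. Track the lower edge with $r=\delta s$ and $K=3C_F+3$, where $\delta$ is so small that $K^{n+1}\delta\le1/20$. The lower group has between $2k$ and $n-k$ members. In each of its stages, (F) at scale $r_m$ shows that its free evolution becomes $r_m$-split, without escaping and within time $C_Fr_m^2$, with probability at least $c$. These times sum to at most $C\delta^2s^2$. For small $\delta$, (U) shows that each upper stage avoids escape for that long with probability at least $1/2$. By (T), with probability at least $c$ the lower group becomes split in its last stage. The set $G$ of the $k$ lowest agents is then separated from the set $H$ of all others by a gap of at least $\delta s$. Moreover, both the diameter of $G$ and $w^-(H)$ are $O(\sqrt s)$.

\emph{Splitting of the rest.} By (U), with probability at least $1/2$ the free evolution of $H$ enlarges its hull by at most $\delta s/4$ during a time $\eta's^2$. By (F), with probability at least $c$ it then becomes $s$-split within time $C's^2$, while staying in $[-C's,C's]$. Independently, steer $G$ within $\delta s/4$ of a path that moves to $-4C's$ in time $\eta's^2$ and then rests. The gap stays above $\delta s/4$, so w.o.p.\ both sets remain closed, by~\eqref{eq:tight}. The whole system thus becomes $s$-split.

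We may also apply the mirror image of (F) to $H$. Since $|H|\ge2k$, this detaches the $k$ highest agents. Repeating the third phase in reflected form then produces the mirror image of an $s$-split configuration.
\end{proof}

We call a configuration \emph{triple} if $w+\mu\le\delta_0D$. The next lemma fixes $\delta_0$ and provides the counterpart of~\eqref{eq:concave}: from triple configurations, a concave power of the diameter increases.

\begin{lemma}\label{lem:gain}
There are $\delta_0\in(0,\delta_*]$ and $\alpha\in(0,1)$ with the following property. From every triple configuration with $D=s$ large, there is a stopping rule, called a \emph{triple step}, of duration at most $Cs^2$, such that
\begin{equation}\label{eq:gain}
\E(D')^\alpha\ge(1+c)s^\alpha .
\end{equation}
W.o.p.\ its travel is at most $Cs$, the diameter stays above $cs$, and its final configuration is triple.
\end{lemma}
\begin{proof}
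Suppose first that $w+\mu\le C\ell$. Lemma~\ref{lem:split} leads with probability at least $c$ to an $s$-split configuration, which has at least three blocks. Steer the two lowest blocks downwards by $\Lambda s$ in time $s^2$, keeping the others in place. Let $G$ consist of the $2k$ lowest agents and $H$ of the rest. We reach a configuration in which
\begin{equation}\label{eq:target}
G\text{ and }H\text{ have diameters at most }C_2s,\quad w(G)\le\sqrt s,\quad \text{their gap is at least }\Lambda s,
\end{equation}
where $C_2$ does not depend on $\Lambda$. Let $\tau$ be the first time at which~\eqref{eq:target} holds. Let $\zeta$ be the first time at which the duration reaches $Cs^2$, or the travel reaches $Cs$, or $D<cs$. For suitable constants depending on $\Lambda$, we have $\P(\tau<\zeta)\ge c$.

If $\zeta\le\tau$, end the step at $\zeta$. Otherwise, continue after $\tau$ until the diameter of $G$ reaches $4C_2s$, or the hull of $G$ or $H$ extends by $\Lambda s/4$ on one side, or a time $\Lambda s^2$ elapses. For large $\Lambda$, both sets remain closed w.o.p., by~\eqref{eq:tight}. Also, the first alternative has probability at least $3/4$, by (B) for $G$ and (U) for $H$. The diameter of $G$ therefore grows in mean by at least $2C_2s$. By~\eqref{eq:center}, the sum of its two edges changes in mean by $o(s)$. So in this last phase $a$ decreases in mean by at least $C_2s-o(s)$.

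By Lemma~\ref{lem:local}, $a$ increases in mean by at most $o(s)$ up to $\tau\wedge\zeta$, and $b$ decreases in mean by at most $o(s)$ during the whole step. Hence $\E D'\ge(1+c_1)s$, with $c_1>0$ independent of $\delta_0$.

From a general triple configuration, first wait a time $n\ell$. By Lemmas~\ref{lem:edge} and~\ref{lem:persist}, w.o.p.\ this yields $w+\mu\le C\ell$ and changes $D$ by at most $C\delta_0s$; if not, end the step. Then proceed as above. For small $\delta_0$ we get $\E D'\ge(1+c_1/2)s$. Lemma~\ref{lem:persist} shows that the final configuration is triple w.o.p. Finally, $D'/s$ is bounded w.o.p., and $u^\alpha\to u$ uniformly on bounded intervals as $\alpha\to1$. This gives~\eqref{eq:gain}.
\end{proof}

We can now complete the induction, using a Lyapunov function that has opposite signs on the two kinds of configurations.

\begin{lemma}\label{lem:three}
If $n\ge3k$, then (B), (U), (S) and (F) hold.
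\end{lemma}
\begin{proof}
Cut the trajectory into steps: a short step if $D\le A$, a triple step if $D>A$ and the configuration is triple, and an edge step otherwise. Define $D_j$ and $T_L$ as in Lemma~\ref{lem:two}. For $\kappa\in(0,1]$, put
\[
\Phi=\begin{cases}\max(D^\alpha-A^\alpha,0)&\text{on triple configurations,}\\ -\kappa D^\alpha&\text{otherwise.}\end{cases}
\]
Take $A$ large. A triple step increases $\Phi$ in mean by at least $cD_j^\alpha$, by Lemma~\ref{lem:gain}. An edge step from diameter $s$ that ends with a merger w.o.p.\ ends in a triple configuration, since then $\mu\le\delta_0s/10$, $w\le\ell$ and $D\ge s/4$. By~\eqref{eq:concave}, an edge step thus increases $\Phi$ in mean by at least $c\kappa D_j^\alpha$. A short step starts with $\Phi\le0$. By Lemma~\ref{lem:access}, applied to the sizes $k,k,n-2k$, it ends in a triple configuration with $D\ge2A$ with probability bounded below. The negative part of the final value of $\Phi$ has mean at most $C\kappa$. Fixing $\kappa$ small, we conclude that every step increases $\Phi$ in conditional mean by at least $c(1+D_j^\alpha)$.

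A step with $D_j<L$ satisfies $\E[D';\,D'>CL]\le1/L$. Let $D(0)\le L$, and sum the mean increments of $\Phi$ up to $T_L$, truncating the number of steps and absorbing these overshoots in the left-hand side. We get
\begin{equation}\label{eq:count}
\E\sum_{j\text{ before }T_L}(1+D_j^\alpha)\le CL^\alpha,\qquad \E\Phi(T_L)\ge\Phi(0).
\end{equation}
A step has duration at most $C(1+D_j^2)$ and expected travel at most $C(1+D_j)$. So~\eqref{eq:count} gives (B), and Lemma~\ref{lem:local} gives (U).

For (S), consider the steps before $T_{3L}$, truncated at $\tau$. By~\eqref{eq:count}, those with $D_j\le\eps L$ have total expected travel at most $C\eps^{1-\alpha}L$. The expected number of the others is at most $C\eps^{-\alpha}$. In each of the latter, w.o.p.\ $w=o(L)$ and $D\ge c\eps L$, so Lemma~\ref{lem:local} bounds the mean increment of $a$ by $o(L)$. Since $\alpha<1$, letting $\eps\to0$ proves (S).

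For (F), note that $\Phi(0)\ge-\kappa(2L)^\alpha$, while $\Phi(T_{4L})\le-\kappa(4L)^\alpha$ unless the configuration at $T_{4L}$ is triple. By~\eqref{eq:count} and the overshoot bound, it is triple with probability at least $c$. By (B), we may also require time at most $CL^2$ and travel at most $CL$. Wait a time $n\ell$ as in Lemma~\ref{lem:gain}, and apply Lemma~\ref{lem:split}.
\end{proof}

Properties (U), (S) and (F) now hold for every $n$. Since the probability in (F) does not depend on the scale, repeated attempts must eventually succeed.

\begin{theorem}\label{th:all}
Let $n\ge2k$ and consider dynamics~\eqref{eq:model} from any initial configuration. Then $D(t)/\sqrt t$ is bounded in probability. Moreover, there is $c>0$ such that, almost surely, $\xx(t)$ is $c\sqrt t$-split for arbitrarily large $t$.
\end{theorem}
\begin{proof}
It suffices to argue in continuous time. By (U), for each $\eps'>0$ there is $\Gamma\ge1$ such that, for large $t$, all opinions stay in $[-\Gamma\sqrt t,\Gamma\sqrt t]$ up to time $t$ with probability at least $1-\eps'$. This proves the first claim.

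Let $c_F,C_F$ be the constants in (F), and let $\eps>0$. Choose $J$ with $(1-c_F)^J\le\eps/2$, and then $\Gamma$ for $\eps'=\eps/(2J)$. For large $u$, put $t_j=(1+C_F\Gamma^2)^ju$ and $L_j=\Gamma\sqrt{t_j}$. If the opinions lie in $[-L_j,L_j]$ at time $t_j$, then with conditional probability at least $c_F$ the system becomes $L_j$-split by time $t_{j+1}\le(1+C_F)L_j^2$. Consequently there is $\Lambda=\Lambda(\eps)$ such that, for all large $u$,
\begin{equation}\label{eq:attempt}
\P\Big(\xx(t)\text{ is }\sqrt{t/(1+C_F)}\text{-split for some }t\in[u,\Lambda u]\Big)\ge1-\eps .
\end{equation}
Since $\eps$ is arbitrary and $u$ is arbitrarily large, the second claim follows.
\end{proof}

A bounded third moment of $D(t)$ would imply $D(t)=o(\sqrt t)$ almost surely, by the Borel--Cantelli lemma. Together with Corollary~\ref{cor:small}, the theorem thus shows that all moments of $D(t)$ are bounded if and only if $n<2k$.

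\section{Convergence to equal clusters}

In this section we let $n=qk$ and show that fragmentation, once reached, survives the later collisions. By \emph{ordered Brownian motion} we mean the increasing rearrangement of independent Brownian motions with variance $v_k$ per unit time. Convergence of processes is in law, uniformly on bounded time intervals. The first lemma describes collisions between two blocks.

\begin{lemma}\label{lem:pair}
Let $n=2k$, $w(0)=o(L)$ and $(a(0),b(0))/L\to y$. Then $(a,b)(L^2t)/L$ converges to ordered Brownian motion started at $y$.
\end{lemma}
\begin{proof}
Fix a time horizon and $\eps>0$. By~\eqref{eq:tight}, w.o.p.\ $w=o(L)$ throughout. Alternate \emph{low periods}, which end when $D\ge2\eps L$, and \emph{high periods}, which end when $D\le\eps L$. In a high period both blocks are closed. By Lemma~\ref{lem:small}, the rescaled edges then converge to independent Brownian motions. In particular, each high period outlasts the horizon with probability at least $c\eps$, so the expected number of periods is at most $C/\eps$.

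Apply Lemma~\ref{lem:two} at scale $2\eps L$ to each low period. Their total expected duration is at most $C\eps L^2$. The increments of $a+b$ accumulated in them form a martingale with second moment at most $C\eps L^2$, up to an error $o(L)$.

Delete the low periods and their increments of $a+b$. As $L\to\infty$, the rescaled pair $(a+b,D)$ converges to two independent Brownian motions of variance $2v_k$, the second of which jumps to $2\eps$ whenever it hits $\eps$. This second process stays within $2\eps$ of the Skorokhod reflection at zero of the same Brownian path. Letting $\eps\to0$, the limit of $(a+b,D)/L$ is a Brownian motion and an independent reflected Brownian motion. This is the law of the sum and the distance of two independent Brownian motions.
\end{proof}

Since all blocks diffuse at the same rate, the limit involves no other collisions.

\begin{lemma}\label{lem:many}
Let $n=qk$ with $q\ge2$, and put $X_L(t)=(x_{(k)},x_{(2k)},\dots,x_{(qk)})(L^2t)/L$. Suppose that the initial configurations are split and $X_L(0)\to y$, with $y_1<\dots<y_q$. Then $X_L$ converges to ordered Brownian motion started at $y$. Moreover, the diameters of the blocks are $o(L)$ in probability, uniformly on bounded intervals of rescaled time.
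\end{lemma}
\begin{proof}
For $q=2$ this follows from Lemma~\ref{lem:pair} and~\eqref{eq:tight}. Let $q\ge3$. Planar Brownian motion does not hit points, so two gaps of ordered Brownian motion never vanish together. On a given horizon, its second smallest gap therefore exceeds $3\delta$ with probability tending to one as $\delta\to0$.

Join the two blocks adjacent to the smallest gap into one set of $2k$ agents, and run the system until one of the other gaps falls to $\delta L$. By~\eqref{eq:tight}, w.o.p.\ the blocks keep diameters $o(L)$, so the $q-1$ sets remain closed. Their free evolutions are independent. By Lemmas~\ref{lem:small} and~\ref{lem:pair}, $X_L$ converges to ordered Brownian motion up to this stopping time. Then join the blocks adjacent to the new smallest gap instead, and repeat. While the second smallest gap exceeds $3\delta$, each round requires some gap to change by $2\delta$. By continuity of the limit, finitely many rounds cover the horizon. The strong Markov property and $\delta\to0$ complete the proof.
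\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
Let $k\ge2$ and $n=qk$ with $q\ge2$, and consider dynamics~\eqref{eq:model} from any initial configuration.
\begin{itemize}
\item For every sequence $\eps_t\to0$, with probability tending to one as $t\to\infty$, the configuration $\xx(t)$ consists of $q$ clusters of exactly $k$ agents, with diameters at most $k\sigma$ and mutual distances at least $\eps_t\sqrt t$.
\item As $T\to\infty$, the process
\[
u\mapsto T^{-1/2}\big(x_{(k)},x_{(2k)},\dots,x_{(qk)}\big)(\lfloor Tu\rfloor)
\]
converges in law to the increasing rearrangement of $q$ independent Brownian motions started at zero, each with variance
\[
\frac{2\Var\xi}{n(k+1)}
\]
per unit time.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $\eps,\gamma>0$ and apply~\eqref{eq:attempt} with $u=\gamma L^2/\Lambda$. With probability at least $1-2\eps$, there is a stopping time $\tau\le\gamma L^2$ at which the configuration is $c\sqrt{\gamma/\Lambda}\,L$-split, and all opinions have stayed within $\Gamma\sqrt\gamma\,L$ of zero until then. Here $\Gamma$ and $\Lambda$ do not depend on $\gamma$. On this event, $X_L(\tau)$ lies in a compact set of vectors with distinct coordinates. So Lemma~\ref{lem:many} applies uniformly to the evolution after $\tau$. Let $L\to\infty$, then $\gamma\to0$, and then $\eps\to0$. Since rearrangement is a Lipschitz map, $X_L$ converges to ordered Brownian motion started at zero. Taking $L^2=T/n$ and the value of $v_k$ from Lemma~\ref{lem:small} gives the second claim.

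For the first, take $L^2=t/n$. The limit has distinct coordinates at time $1$. For small $\eta$, with probability close to one, all gaps therefore exceed $\eta L$ and all blocks have diameter $o(L)$ throughout $[(1-\eta)L^2,(1+\eta)L^2]$. The blocks are closed in this interval. By Lemmas~\ref{lem:edge} and~\ref{lem:access}, with probability tending to one each block reaches diameter at most $1$ before time $(1-\eta/2)L^2$. In a closed group of $k$ agents with diameter $d$, the average is within $(1-1/k)d$ of every member. An update thus yields a diameter at most $\max(d,(1-1/k)d+1)$, so the bound $d\le k$ is preserved. The $t$-th update occurs at time $(1+o(1))L^2$, and the claim follows.
\end{proof}

Divisibility enters only in Lemmas~\ref{lem:pair} and~\ref{lem:many}. If $k$ does not divide $n$, clusters of different sizes may diffuse at different rates, and our argument does not control their multiple collisions. In that case we have proved that $\lfloor n/k\rfloor$ clusters appear at arbitrarily large times, but not that they are present with probability tending to one. The proof also gives no useful dependence of the constants on $n$ and $k$.

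\section{Conclusion}

In this paper we have studied the asynchronous $k$-nearest-neighbors dynamics on the line under bounded symmetric noise, with a density bounded below near zero. The condition $n<2k$, which is sufficient for consensus without noise, is exactly the condition under which consensus withstands such noise. When $k$ divides $n$, noise of any amplitude divides the population into the largest possible number of clusters, whatever the initial opinions. Limited attention and bounded confidence thus respond to small perturbations in opposite ways. It remains open whether the number of clusters converges in probability to $\lfloor n/k\rfloor$ for every $n$, and what happens for vector opinions or on a bounded opinion space.

\end{document}
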